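\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{hyperref}
\newcommand{\eps}{\varepsilon}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\begin{document}

\title{A Short Proof of the $7/6$ Bound\\ for Three Agents on a Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the $7/6$ Bound for Three Agents on a Circle}
\institute{}
\maketitle

\begin{abstract}
We study randomized mechanisms that locate one facility for three agents on a
circle and are strategyproof in expectation. Meir (2019) stated that such a
mechanism can approximate the utilitarian social cost within $\frac76$.
Rogowski and Dziubi\'nski (2026) found that his mechanism does not have the
stated properties, and established the bound with a different,
computer-verified mechanism. We give a short proof by hand, using a new
mechanism with a closed form. Its approximation ratio is exactly
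$6-2\sqrt6\cong1.101$. Both strategyproofness and the ratio follow from one
sum-of-squares inequality.
\end{abstract}

\section{Introduction}
A facility location mechanism asks several agents where they are, and chooses
one point to serve them all. Every agent would like this point to be near her,
and may lie in order to pull it closer. We look for \emph{strategyproof}
mechanisms, under which lying never helps, that also keep the sum of the
agents' distances small. Following Procaccia and Tennenholtz~\cite{PT13}, we
compare this sum with the optimum in the worst case.

On a line the median achieves both goals~\cite{Mou80}. On a circle,
deterministic strategyproof onto mechanisms are dictatorial~\cite{SV02}, or
nearly so on large discrete circles~\cite{DFMN12}, which makes randomization
essential. Choosing a dictator at random gives a ratio of $2-\frac2n$ for $n$
agents~\cite{AFPT09}. On the circle this was improved to $\frac74$ for odd
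$n$~\cite{RD25} and, as reported in~\cite{RD26}, to $\frac32$ for all $n\ge3$
by Chan, Lin and Wang.

The case of three agents was taken up by Meir~\cite{Mei19}. He showed that the
\emph{Proportional Circle Distance} (PCD) mechanism is strategyproof and has
ratio $\frac54$. His strongest upper bound is $\frac76$, claimed for the
\emph{Quadratic Circle Distance} mechanism $\frac14$-QCD
\cite[Theorem~2 and Proposition~3]{Mei19}. The argument has three main cases
with further subcases, and leaves some inequalities to a computer algebra
system.

Rogowski and Dziubi\'nski~\cite[Remark~P.1]{RD26} recently observed that
$\frac14$-QCD is not strategyproof, and that its ratio exceeds $\frac76$. The
bound itself survives: they certify a strategyproof mechanism with ratio at
most $1.10747$. That mechanism was found by computer search. It is specified by
affine weights on a triangulation of the profile space, and is checked by a
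program that tests quadratic inequalities over polytopes in exact arithmetic.
To our knowledge, this has been the only valid proof of the $\frac76$ bound.

\subsection{Contribution}
We prove by hand that for three agents on a circle there is a mechanism that
is strategyproof in expectation and has approximation ratio
$6-2\sqrt6<\frac76$ (Theorem~\ref{thm:SP} and Proposition~\ref{prop:ratio}).
If the reports fit in a semicircle, the mechanism picks the middle one.
Otherwise it picks each report with probability proportional to
$1/(\frac12-L)$, where $L$ is the fraction of the circle taken by the opposite
arc. The proof occupies Section~\ref{sec:HCD} and relies on no outside result.

The literal statement about $\frac14$-QCD is false (see
Section~\ref{sec:QCD}), so any proof of the bound must change the mechanism.
Nothing else is given up. Like $\frac14$-QCD, our mechanism always selects a
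reported location, ignores the agents' names, respects the symmetries of the
circle, and applies to continuous and discrete circles alike. Its ratio is
slightly below the certified $1.10747$. It is above the value $1.072288$ that
\cite{RD26} obtain in floating-point arithmetic, and we do not claim that it is
optimal. Table~\ref{tab:results} compares the bounds.

Several ingredients are borrowed. Weighting an agent by the opposite arc is
Meir's idea~\cite{Mei19}. Treating profiles in a semicircle separately goes
back to the hybrid mechanism of Alon et al.~\cite{AFPT09} for the maximum
cost, and Escoffier et al.~\cite{EGTPS11} use reciprocal weights to place many
facilities. Our coordinates are Gromov products~\cite{Gro87}, and our one
inequality is Thomson's principle for parallel resistors~\cite{DS84}. What we
believe to be new is the mechanism, and the use of this inequality to prove
strategyproofness.

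Section~\ref{sec:beyond} adds a condensed proof of Meir's strategyproofness
theorem for three agents in general metric spaces.

\section{Preliminaries}
Let $\langle\mathcal X,d\rangle$ be a metric space. There are three agents
throughout, and a \emph{profile} $\vec a=(a_1,a_2,a_3)\in\mathcal X^3$ lists
their locations. A \emph{mechanism} $f$ maps each profile $\vec a$ to a lottery
$f_{\vec a}$ over $\mathcal X$. Under a lottery $h$, agent~$i$ bears the cost
$c_i(\vec a,h)=E_{z\sim h}[d(a_i,z)]$. The \emph{social cost} is
$SC(\vec a,h)=\sum_i c_i(\vec a,h)$. Identifying a point with the lottery that
always selects it, we put $OPT(\vec a)=\inf_{z\in\mathcal X}SC(\vec a,z)$.

\subsection{Mechanism Properties}
We call $f$ \emph{strategyproof} (in expectation) if
$c_i(\vec a,f_{\vec a})\le c_i(\vec a,f_{\vec a'})$ whenever $\vec a'$ differs
from $\vec a$ only in the entry of agent~$i$. It is \emph{peaks-only} if
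$f_{\vec a}$ is always supported on $\{a_1,a_2,a_3\}$. Its \emph{approximation
ratio} is the least $\phi$ such that
$SC(\vec a,f_{\vec a})\le\phi\cdot OPT(\vec a)$ for all $\vec a$.

\subsection{Legs}
For $\{i,j,k\}=\{1,2,3\}$, the \emph{leg} of agent~$i$ is
\[
\ell_i=\tfrac12\bigl(d(a_i,a_j)+d(a_i,a_k)-d(a_j,a_k)\bigr)\ \ge\ 0 .
\]
Thus $d(a_i,a_j)=\ell_i+\ell_j$, as if the agents sat at the leaves of a star
with edge lengths $\ell_1,\ell_2,\ell_3$ (see Fig.~\ref{fig:legs}). With
$S=\ell_1+\ell_2+\ell_3$, the three pairwise distances add up to $2S$, and
$SC(\vec a,a_i)=S+\ell_i$. A profile is \emph{flat} if some leg is zero, and
\emph{spread} otherwise.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.95]
\draw[thick] (0,0) circle (1.2);
\foreach \t/\n in {90/1,-30/2,180/3}{
  \fill (\t:1.2) circle (2pt);
  \node at (\t:1.55) {$a_{\n}$};}
\node at (30:1.95) {$L_3=\frac4{12}$};
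\node at (-105:1.6) {$L_1=\frac5{12}$};
\node at (135:1.9) {$L_2=\frac3{12}$};
\begin{scope}[xshift=5.8cm]
\foreach \t/\r/\n in {90/0.8/1,-30/2.4/2,210/1.6/3}{
  \draw[thick] (0,0) -- (\t:\r);
  \fill (\t:\r) circle (2pt);
  \node at (\t:{\r+0.35}) {$a_{\n}$};}
\node at (0.3,0.45) {$\frac1{12}$};
\node at (1.25,-0.3) {$\frac3{12}$};
\node at (-0.9,-0.1) {$\frac2{12}$};
\end{scope}
\end{tikzpicture}
\caption{A spread profile and its legs. The mechanism of
Definition~\ref{def:HCD} selects $a_1,a_2,a_3$ with probabilities
$\frac6{11},\frac2{11},\frac3{11}$.}\label{fig:legs}
\end{figure}

\section{Circles}
In this section $\mathcal X$ is a circle of circumference $1$ with the
shortest-path metric. The agents cut it into three arcs, possibly of length
zero. Let $L_i$ be the length of the arc \emph{facing} agent~$i$, that is, the
arc whose endpoints are the other two agents. Then $L_1+L_2+L_3=1$.

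\subsection{The Quadratic Mechanism}\label{sec:QCD}
The $\frac14$-QCD mechanism selects $a_i$ with probability proportional to
$\max\{L_i^2,\frac1{16}\}$. We verify the two failures pointed out
in~\cite{RD26}; they are not used later.

Rescale the circumference to $8$, so that the weights become
$\max\{L_i^2,4\}$, and take $\vec a=(0,3,4)$. The weights are $(4,16,9)$, so
agent~1 pays $(16\cdot3+9\cdot4)/29=\frac{84}{29}$. If she reports $1$, they
become $(4,25,4)$, and she pays only
$(4\cdot1+25\cdot3+4\cdot4)/33=\frac{95}{33}<\frac{84}{29}$. Moreover, the
truthful social cost is $(4\cdot7+16\cdot4+9\cdot5)/29=\frac{137}{29}$, which
exceeds $\frac76\cdot SC(\vec a,a_2)=\frac{14}3$.

\subsection{The Harmonic Mechanism}\label{sec:HCD}
We first express the legs through the arcs. If $L_i\ge\frac12$, then the rest
of the circle is a shortest path between the other two agents. It passes
through $a_i$, so $\ell_i=0$. If all arcs are shorter than $\frac12$, then they
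equal the pairwise distances, so $S=\frac12$ and $\ell_i=\frac12-L_i>0$. In
either case the distances are at most the arcs. Hence
\begin{equation}\label{eq:S}
S\le\tfrac12\ \text{ in every profile,}\qquad
S=\tfrac12\ \text{ in every spread profile.}
\end{equation}

\begin{definition}\label{def:HCD}
In a flat profile, the \emph{Harmonic Circle Distance (HCD) mechanism} selects
the location of an agent whose leg is zero. In a spread profile, it selects
$a_i$ with probability proportional to $1/\ell_i=1/(\frac12-L_i)$.
\end{definition}
Ties do not matter, as two agents with zero legs share a location. Let $p_i$ be
the probability of selecting agent~$i$. The property we need is that
\begin{equation}\label{eq:R}
p_1\ell_1=p_2\ell_2=p_3\ell_3=:R .
\end{equation}
Here $R=0$ in a flat profile, and $R=(\sum_i1/\ell_i)^{-1}$ in a spread one.

\begin{lemma}\label{lem:main}
Under HCD, if all reports are truthful then agent~$i$ has cost $c_i=\ell_i+R$.
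Moreover, every probability vector $(q_1,q_2,q_3)$ satisfies
\begin{equation}\label{eq:thomson}
R\ \le\ q_1^2\ell_1+q_2^2\ell_2+q_3^2\ell_3 ,
\end{equation}
with equality for $q=p$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:R},
$c_i=\sum_{j\ne i}p_j(\ell_i+\ell_j)=(1-p_i)\ell_i+2R=\ell_i+R$, and
\[
0\ \le\ \sum_i\ell_i(q_i-p_i)^2
=\sum_i q_i^2\ell_i-2R\sum_iq_i+R\sum_ip_i=\sum_iq_i^2\ell_i-R .
\]
\qed
\end{proof}

To prove strategyproofness, we bound the truthful cost by plugging into
Eq.~\eqref{eq:thomson} the lottery that results from the lie.

\begin{theorem}\label{thm:SP}
The HCD mechanism is strategyproof for three agents on a circle.
\end{theorem}
\begin{proof}
By symmetry, let agent~1 report $a'_1$ instead of $a_1$, and put
$\eps=d(a_1,a'_1)$. We write $\ell'_i,S',R'$ for the quantities of the reported
profile, $q_i$ for its selection probabilities, and $c'_1$ for the resulting
cost of agent~1, measured from $a_1$.

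\medskip\noindent\emph{Case I: the reported profile is flat.}
The facility is placed at $a_2$, at $a_3$, or, if $\ell'_1=0$, at $a'_1$. In
each event it lies on a shortest arc $J$ between $a_2$ and $a_3$. If
$a_1\in J$, then $\ell_1=0$ and $c_1=0$. Otherwise, a shortest path from $a_1$
to the facility enters $J$ at an endpoint $a_j$, where $j\in\{2,3\}$. Since
$R=p_j\ell_j\le\ell_j$,
\[
c'_1\ \ge\ d(a_1,a_j)=\ell_1+\ell_j\ \ge\ \ell_1+R=c_1 .
\]

\noindent\emph{Case II: the reported profile is spread.}
We have $\ell_2+\ell_3=d(a_2,a_3)=\ell'_2+\ell'_3$, and $S\le S'$ by
Eq.~\eqref{eq:S}. So for some real $\delta$,
\begin{equation}\label{eq:move}
\ell_1\le\ell'_1,\qquad \ell_2=\ell'_2+\delta,\qquad \ell_3=\ell'_3-\delta .
\end{equation}
The lie changes $\ell_2-\ell_3=d(a_1,a_2)-d(a_1,a_3)$ by at most $2\eps$, and
therefore $|\delta|\le\eps$. Now
\[
c'_1=q_1\eps+q_2(\ell_1+\ell_2)+q_3(\ell_1+\ell_3),
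\qquad c_1\le\ell_1+\sum_iq_i^2\ell_i ,
\]
the latter by Lemma~\ref{lem:main}. We subtract, and then use
Eq.~\eqref{eq:move} together with $q_i\ell'_i=R'$:
\begin{align*}
c'_1-c_1
&\ge q_1\eps-q_1(1+q_1)\ell_1+q_2(1-q_2)\ell_2+q_3(1-q_3)\ell_3\\
&\ge q_1\eps+R'(1-q_1-q_2-q_3)+\delta(q_2-q_3)(1-q_2-q_3)\\
&= q_1\bigl(\eps+\delta(q_2-q_3)\bigr)\ \ge\ 0 .
\end{align*}
\qed
\end{proof}

The approximation ratio comes from Eq.~\eqref{eq:thomson} as well, this time
with a single fixed vector $q$.

\begin{proposition}\label{prop:ratio}
For three agents on the continuous circle, the approximation ratio of HCD is
exactly $6-2\sqrt6\cong1.101$.
\end{proposition}
\begin{proof}
Number the agents so that $\ell_1$ is a smallest leg. Along each of the three
arcs, every $d(a_i,\cdot)$ is a minimum of two affine functions. The social
cost is thus concave on each arc, and is minimized at an agent's location (a
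classical fact~\cite{Hak64}). So $OPT(\vec a)=S+\ell_1$, and HCD is optimal in
flat profiles.

In a spread profile $S=\frac12$, and by Lemma~\ref{lem:main} the social cost of
HCD is $\frac12+3R$. Let $\lambda=1-\sqrt6/3\cong0.184$, which satisfies
$1+3\lambda^2=6\lambda$. Eq.~\eqref{eq:thomson} with
$q=(1-2\lambda,\lambda,\lambda)$ gives
\begin{align*}
\tfrac12+3R
&\le\tfrac12+3(1-2\lambda)^2\ell_1+3\lambda^2(\tfrac12-\ell_1)\\
&=\tfrac12(1+3\lambda^2)+(3-12\lambda+9\lambda^2)\,\ell_1
=6\lambda\,(\tfrac12+\ell_1)=(6-2\sqrt6)\,OPT(\vec a).
\end{align*}

For tightness, take legs proportional to $(\lambda,1-2\lambda,1-2\lambda)$ with
sum $\frac12$. They are realized by the arcs $L_i=\frac12-\ell_i$. Then $\ell_1$
is smallest and $p=q$, so equality holds. \qed
\end{proof}

\begin{corollary}
For three agents on a continuous or discrete circle, there is a strategyproof
peaks-only mechanism with approximation ratio at most $6-2\sqrt6<\frac76$.
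\end{corollary}
\begin{proof}
View the vertices of a discrete circle as points of the continuous one. Being
peaks-only, HCD maps profiles of vertices to lotteries over vertices. The
restriction creates no new deviations and cannot lower $OPT$. \qed
\end{proof}

\section{Beyond Circles}\label{sec:beyond}
Definition~\ref{def:HCD}, read in terms of legs, makes sense in every metric
space, but Theorem~\ref{thm:SP} does need the circle. On a star with three unit
edges and an agent at each leaf, every agent pays $\frac43$, and can lower this
to $1$ by reporting the center.

For general spaces, Meir's \emph{Proportional Distance} (PD) mechanism selects
$a_i$ with probability proportional to $d(a_j,a_k)=S-\ell_i$, and selects the
common location if all reports agree. These weights decrease as
$SC(\vec a,a_i)=S+\ell_i$ grows, so by Chebyshev's sum inequality PD never has a
higher social cost than a random dictator. Its strategyproofness also has a
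short proof. This one is only a rearrangement of Meir's calculation, and ends
with the same expression.

\begin{theorem}[{\cite[Theorem~7]{Mei19}}]
PD is strategyproof for three agents in every metric space.
\end{theorem}
\begin{proof}
Put $x=d(a_1,a_2)$, $y=d(a_2,a_3)$, $z=d(a_1,a_3)$ and $D=x+y+z$. If $D=0$,
agent~1 pays nothing. Otherwise she pays $c=2xz/D$, and $c\le\min\{x,z\}$ by the
triangle inequality. Let her report a point at distance $\eps$ from $a_1$, and
mark the new distances and her new cost by primes. If $D'=0$, then $c'=x\ge c$.
Otherwise, as $x'\ge x-\eps$ and $z'\ge z-\eps$,
\begin{align*}
D'(c'-c)&=y(\eps-c)+z'(x-c)+x'(z-c)\\
&\ge y(\eps-c)+(z-\eps)(x-c)+(x-\eps)(z-c)\\
&=\eps(y-x-z+2c)=\eps\,\frac{y^2-(x-z)^2}{D}\ \ge\ 0 .
\end{align*}
\qed
\end{proof}

\section{Discussion}
Table~\ref{tab:results} places HCD among the known results. Combined with the
lower bound of~\cite{RD26}, it puts the best strategyproof ratio for three
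agents on the continuous circle between $1.0591$ and $6-2\sqrt6$.

\begin{table}[t]
\centering
\begin{tabular}{|l||c|l|}
\hline
Mechanism & Ratio & Type of argument\\
\hline
Random dictator~\cite{AFPT09} & $\frac43\cong1.333$ & by hand\\
PCD~\cite{Mei19} & $\frac54=1.25$ & by hand\\
Piecewise linear~\cite{RD26} & $\le1.10747$ & exact computer verification\\
HCD (Thm.~\ref{thm:SP}, Prop.~\ref{prop:ratio}) & $6-2\sqrt6\cong1.10102$ & by hand\\
Piecewise linear, fine mesh~\cite{RD26} & $\le1.072288$ & floating-point computation\\
\hline
Lower bound~\cite{RD26} & $1.0591$ & exact computer verification\\
\hline
\end{tabular}
\medskip
\caption{Bounds for strategyproof mechanisms with three agents on the
continuous circle.}\label{tab:results}
\end{table}

Two features keep the proof short. First, a direct comparison of $c_1$ and
$c'_1$ involves two rational functions with different denominators. Under HCD
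the truthful cost is a minimum of linear functions of the legs, one for each
lottery. Choosing the manipulator's own lottery makes the comparison linear in
the legs, and the denominators never appear. Second, HCD is optimal on
semicircles, so the arcs that are longer than the distance they span need no
calculation at all.

The numerical results of~\cite{RD26} indicate that HCD is not optimal. It would
be interesting to find a closed-form mechanism that comes closer to the lower
bound. Our argument uses the fact that any three points embed in a star, and we
do not know whether it has a counterpart for more agents.

\end{document}
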